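# The Density Estimator of SPEA2 Peels the Integer Grid: Tight Spreading Times on OneMinMax with One-Bit Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

The density estimator of SPEA2 removes an individual whose sorted vector of distances to the others is lexicographically smallest. We determine where this rule takes a small population on the linear front of OneMinMax, and how long this takes. With one-bit mutation and population size $2\le\mu\le n/3$, the steady-state algorithm reaches an explicit digital straight line, or its mirror image, in expected time $O(\mu n\log n+\mu^{5/3}n^{2/3})$. The best previous bound, for the weaker goal of an optimal spread, was $O(\mu^2n\log\mu\log n)$. Our bound is tight for both goals, for worst-case initial populations and, if $\mu\le n/200$, for random ones. In the latter setting, an additive $\delta$-approximation with $1\le\delta\le n/48$ takes time $\Omega(\mu n^{4/3}\delta^{-2/3})$ with high probability. These exponents arise because the estimator peels the convex hull of a set of lattice points. With standard bit mutation and $2\le\mu\le n/5$, the same populations are reached in expected polynomial time.

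## 1 Introduction

A population that is smaller than the Pareto front can only approximate it. A multi-objective evolutionary algorithm therefore needs a rule for discarding non-dominated individuals. This rule determines both the approximation that is eventually obtained and the time needed to obtain it. SPEA2 [15] compares individuals by the distance to their nearest neighbor, then by the distance to their second nearest neighbor, and so on through the whole population.

The runtime analysis of this density estimator began with Horoba and Neumann [7], who built it into a steady-state algorithm called RADEMO. Their Lemma 1 treats $\mu$ individuals on a linear front as tiles in $\{0,\dots,n\}$ and shows that the tiles move apart. The lemma uses only the two nearest neighbors, and it requires $n$ to be at least of order $\mu^2$. The obstacle is a staircase of gaps $a,a+1,a+2,\dots$ between consecutive tiles. Such a population can be very uneven, yet a unit step of an inner tile can at best exchange two gaps. The two nearest neighbors then produce a tie, which RADEMO breaks by looking farther away. We ask what collective motion results from these long-range decisions, and where it ends.

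Most later analyses of SPEA2 concern covering the whole front [2, 3, 12]. The closest work to ours is by Alghouass, Doerr, Krejca, and Lagmah [1]. For one-bit mutation and $\mu\le n/3$, they show that the steady-state SPEA2 spreads optimally on OneMinMax in expected time $O(\mu^2n\log\mu\log n)$. Finding the two extreme points takes time $\Theta(\mu n\log n)$, and they remark that the additional factor might be an artifact of their proof. They also show that the steady-state NSGA-II can need super-polynomial time for an optimal spread. On the other hand, Zheng and Doerr [14] show that the steady-state NSGA-II with $\mu\ge4$ finds both extreme points and reduces all gaps to at most $\max\{2n/(\mu-3),1\}$ in expected time $O(\mu n\log n)$.

Our answer is geometric. Plot the position of each tile against its index in the sorted population. Under unit steps, and once all gaps are at least 2, the estimator removes corners of the convex hull of this plot one at a time. This is an asynchronous form of *grid peeling*. Har-Peled and Lidický [6] proved that the $n\times n$ grid has $\Theta(n^{4/3})$ convex layers, and we adapt both of their counting arguments.

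For one-bit mutation and $\mu\le n/3$, we obtain the worst-case spreading time $\Theta(\mu n\log n+\mu^{5/3}n^{2/3})$. For $\mu\le n/200$, the same bound holds from a random start. The second term takes over at $\mu\approx\sqrt n\log^{3/2}n$, so the limit of the tile lemma in [7] marks, up to logarithms, a real change of behavior. With $\mu=\lfloor n/200\rfloor$, a suitable constant additive error takes time $\Theta(n^{7/3})$, whereas the steady-state NSGA-II needs only $O(n^2\log n)$.

We also identify the final population, which is a digital straight line. Such patterns are known as ground states of repelling particles on a one-dimensional lattice [8, 10]. Our acceptance rule (Lemma 3) resembles Markoff's condition, which characterizes balanced bi-infinite words [13]. Regnault and Rémila [11] designed a different random flip rule for the purpose of straightening lattice paths. Our proofs do not use these results.

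Section 2 fixes the notation, and Section 3 describes single generations. Section 4 contains the upper bounds and identifies the final populations. Section 5 contains the lower bounds, and Section 6 discusses the consequences.

## 2 Definitions and Algorithms

Let $\mathrm{OM}(x)$ be the number of 1-bits of $x\in\{0,1\}^n$. We maximize
$$\mathrm{OneMinMax}(x):=(\mathrm{OM}(x),\,n-\mathrm{OM}(x)),$$
introduced in [5]. Up to scaling, this is the function SF′ of [7] without the bonus for the two extreme points. All search points are Pareto-optimal, so selection depends only on the density estimator. The distance between the objective vectors of $x$ and $y$ is $|\mathrm{OM}(x)-\mathrm{OM}(y)|$ in the maximum metric. The Euclidean metric leads to the same decisions. RADEMO thus takes the following form.

**Algorithm 1** (RADEMO on OneMinMax). Sample a population $P$ of $\mu\ge2$ independent uniform search points, and repeat the following steps.

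1. Pick a parent in $P$ uniformly at random and mutate it to obtain $y$.
2. For each $z\in Q:=P\cup\{y\}$, sort the distances from $z$ to the other members of $Q$ in increasing order.
3. Pick $z$ uniformly among the members with lexicographically smallest vector, and set $P\leftarrow Q\setminus\{z\}$.

RADEMO uses standard bit mutation, which flips each bit independently with probability $1/n$. We write RADEMO$_1$ for the variant that flips exactly one uniformly chosen bit. Its generations are those of the steady-state SPEA2 in [1]. Time is measured in generations, and we abbreviate
$$T:=\mu n\log n+\mu^{5/3}n^{2/3}.$$

Put $m:=\mu-1$. We represent an individual $x$ by a *tile* at position $\mathrm{OM}(x)$ and identify a population with its sorted positions $p_0\le\dots\le p_m$. In a generation of RADEMO$_1$, tile $i$ creates an offspring at $p_i-1$ or $p_i+1$ with probability
$$\frac{p_i}{\mu n}\qquad\text{or}\qquad\frac{n-p_i}{\mu n},\tag{1}$$
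respectively. For RADEMO, the probabilities are at least $1/e$ times as large. Both processes are invariant under the *mirror map* $p_i\mapsto n-p_{m-i}$.

The differences $p_i-p_{i-1}$ are called *gaps*. A population is *anchored* if $p_0=0$ and $p_m=n$, and *separated* if all gaps are at least 2. It is an additive *$\delta$-approximation* if every position in $\{0,\dots,n\}$ is within distance $\delta$ of a tile. It has an *optimal spread* [1] if it is anchored and all gaps lie in $\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$.

Let $\gamma:=(n+1)/m$, and define the population $P^*$ by
$$p_i=\lfloor i\gamma\rfloor\quad(0\le i<m),\qquad p_m=n.$$
We call $P^*$ and its mirror image the *final populations*. The two may coincide. Their gaps lie in $\{\lceil\gamma\rceil-1,\lceil\gamma\rceil\}$, so they have an optimal spread.

Finally, let $N_d(P)$ be the number of unordered pairs of tiles at distance $d$, and let $N(P):=(N_0(P),\dots,N_n(P))$. Vectors are always compared lexicographically.

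## 3 The Density Estimator on a Linear Front

We begin with two properties that hold for both mutation operators. The second is known from [7, Theorem 5] and [1].

**Lemma 1.** *(a) Selection removes a tile $z$ that minimizes $N(Q\setminus\{z\})$. In particular, $N(P)$ never increases.*

*(b) The smallest and the largest position in $Q$ remain occupied. From any initial population, the expected time until the population is anchored is $O(\mu n\log n)$.*

*Proof.* Let $h_d(z)$ count the other tiles of $Q$ at distance $d$ from $z$. A smaller sorted distance vector is equivalent to a larger vector $h(z)$. Since $N(Q\setminus\{z\})=N(Q)-h(z)$, part (a) follows.

Suppose that the leftmost tile of $Q$ has no duplicate. Its right neighbor is strictly closer to every third tile, and a third tile exists. Hence the leftmost tile is not removed, and the same holds on the right. The range $p_m-p_0$ therefore never decreases. It increases with probability at least $(n-p_m+p_0)/(e\mu n)$, and summing the waiting times proves (b). ∎

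By Lemma 1(a), a separated population stays separated. The next lemma shows that the phase before separation is short. Both our upper and our lower bounds need this.

**Lemma 2.** *Consider RADEMO$_1$. Assume that $\mu\le n/6$, or that $\mu\le n/3$ and the initial population is anchored. The time until the population is separated is stochastically dominated by the waiting time for $8\mu$ successes in independent trials with success probability $1/(2\mu)$.*

*Proof.* The number of occupied positions never decreases, because a duplicate is removed whenever $Q$ contains one. Call a generation a success if

- the range is at most $3m$ and increases, or
- the number of occupied positions increases, or
- $N_0=0$ and $(N_1,N_2)$ decreases.

There are at most $3m+1$ successes of the first kind and at most $m$ of the second. Once $N_0=0$, a generation changes $N_2$ by at most 2. Then $3N_1+N_2$ is at most $4m$, never increases, and drops with every success of the third kind. Hence there are fewer than $8\mu$ successes in total. It remains to show that a population that is not separated yields a success with probability at least $1/(2\mu)$.

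If the range is at most $3m$, the population is not anchored, so $\mu\le n/6$. The range then increases with probability at least $(n-3m)/(\mu n)\ge1/(2\mu)$.

Otherwise, there are consecutive tiles at positions $u$ and $v\ge u+4$. An offspring $y\in\{u+1,v-1\}$ is created with probability at least $(n-u+v)/(\mu n)\ge1/\mu$. If $N_0>0$, this is a success. So let $N_0=0<N_1$.

Suppose first that some tile $z$ has one tile at distance 1 and a second one at distance at most 2. By symmetry, consider $y=u+1$. If $u-1$ is occupied, then $h_1(u)=2>h_1(y)$. If not, then $(h_1(y),h_2(y))=(1,0)<(h_1(z),h_2(z))$. In both cases $(N_1,N_2)$ decreases by Lemma 1(a).

If there is no such $z$, take two tiles at positions $a$ and $a+1$. An offspring at $a-1$ or $a+2$ has $h_1=1$, whereas its parent has $h_1=2$. So $N_1$ decreases with probability at least $(n-1)/(\mu n)\ge1/(2\mu)$. ∎

In a separated population, the decision about a unit step depends on symmetric second differences. For a tile $i$, let $K:=\min\{i,m-i\}$ and
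$$\Delta_k:=p_{i+k}+p_{i-k}-2p_i\qquad(1\le k\le K).$$
We append $\Delta_{K+1}:=-\infty$ if $i<m/2$, and $\Delta_{K+1}:=+\infty$ if $i>m/2$. The first assertion of the following lemma is [1, Lemma 7].

**Lemma 3.** *Let $P$ be separated, and let the offspring be at $p_i+\sigma$ with $\sigma\in\{-1,1\}$. Then either the offspring or tile $i$ is removed. In the second case we say that tile $i$ moves.*

*If $k$ is the first index with $\Delta_k\ne\sigma$, then tile $i$ moves if and only if $\sigma\Delta_k>1$. The two distance vectors are equal only if there is no such index. In that case $i=m/2$, and the reflection $x\mapsto p_0+p_m-x$ exchanges the two possible outcomes.*

*Proof.* By symmetry, let $\sigma=1$. If $p_{i+1}=p_i+2$, the offspring is the only tile with two neighbors at distance 1, so it is removed. This agrees with the rule, since $\Delta_1\le0$.

Otherwise, only tile $i$ and the offspring have a neighbor at distance 1, so one of them is removed. Put
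$$L_k:=p_i+\tfrac12-p_{i-k},\qquad R_k:=p_{i+k}-p_i-\tfrac12,$$
with value $\infty$ for missing tiles. Then $R_k-L_k=\Delta_k-1$. The other tiles have distances $L_k-\frac12$ and $R_k+\frac12$ from tile $i$. They have distances $L_k+\frac12$ and $R_k-\frac12$ from the offspring.

Indices with $L_k=R_k$ contribute the same distances to both vectors. Consider the first index with $L_k\ne R_k$. If $L_k<R_k$, then tile $i$ has the distance $L_k-\frac12$, which is smaller than all remaining distances of the offspring. So tile $i$ is removed. If $L_k>R_k$, the offspring is removed for the same reason. If there is no such index, then $Q$ is symmetric about $p_i+\frac12$. ∎

## 4 Spreading by Peeling

To treat both mutation operators together, we use the term *local process* for two algorithms. One is RADEMO$_1$. The other is RADEMO modified to discard every offspring whose distance to the nearest tile is not 1. In both cases, the initial population is assumed to be anchored and separated. Every change is then a move according to Lemma 3, and each move is attempted with probability at least $1/e$ times its value in (1).

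### 4.1 The Hull of a Population

Let $\hat p_i:=p_i$ for $i<m$, and let $\hat p_m:=n+1$. The *hull* $H$ is the least concave function on $[0,m]$ with $H(i)\ge\hat p_i$ for all $i$. A *corner* is an index $0<i<m$ at which the slope of $H$ changes. At a corner, $H(i)=p_i$. Raising the last point by one accounts for the way in which Lemma 3 treats the boundary.

**Lemma 4.** *In a local process, $H$ never increases at any point. If $i$ is a corner and an offspring is created at $p_i-1$, then tile $i$ moves.*

*Proof.* Tiles $0$ and $m$ never move. For $0<i<m$, define $\hat\Delta_k$ like $\Delta_k$, with $\hat p$ in place of $p$. Suppose that $\hat\Delta_k\le\sigma$ for all $k\le K$. Then $\Delta_k\le\sigma$ for these $k$. Moreover, $\Delta_K=\hat\Delta_K-1<\sigma$ if $i\ge m/2$, and $\Delta_{K+1}=-\infty$ otherwise. So there is a first index with $\Delta_k\ne\sigma$, and it satisfies $\Delta_k<\sigma$.

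The hull can only increase through an upward move with $p_i+1>H(i)$. In this situation, concavity gives $\hat p_{i+k}+\hat p_{i-k}\le2H(i)<2p_i+2$. Thus $\hat\Delta_k\le1$ for all $k\le K$, and Lemma 3 rejects the move.

At a corner, $\hat p_{i+k}+\hat p_{i-k}<2p_i$. Thus $\hat\Delta_k\le-1$ for all $k\le K$, and Lemma 3 accepts the downward move. ∎

We measure the progress of the peeling by supporting lines of rational slope. The following standard type of estimate provides enough slopes.

**Lemma 5.** *An open interval of length $\ell$ contains at least $\ell D^2/256$ reduced fractions with denominator at most $D$, for every integer $D\ge12/\ell$.*

*Proof.* Consecutive Farey fractions of order $D$ with denominators $q$ and $q'$ have distance $1/(qq')$ and satisfy $q+q'>D$. Their distance is therefore at most $1/D$, and at most $2/(D\min\{q,q'\})$.

Let $q_1\le\dots\le q_k$ be the denominators of the fractions in the interval. The first $j$ of these fractions have pairwise distance at least $1/q_j^2$, so $q_j\ge\sqrt{(j-1)/\ell}$. Adding up the pieces into which the fractions cut the interval gives
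$$\ell\le\frac2D+\frac4D\sum_{j=1}^k\frac1{q_j}\le\frac6D+\frac{8\sqrt{\ell k}}D.$$
Since $6/D\le\ell/2$, the claim follows. ∎

Call a population *straight* if $i\gamma-1\le p_i\le i\gamma$ for all $i$. The next lemma is the main step of the upper bound. It uses a dichotomy from [6]: a supporting line either touches a single corner, whose removal advances the line, or it contains an edge, which certifies an additional corner. Our setting has two further difficulties. The ends of the hull are fixed, and corners near the left end are rarely lowered. We handle both by adapting the slopes to the current shape of the hull.

**Lemma 6.** *A local process reaches a straight population in expected time $O(T)$, and all later populations are straight.*

*Proof.* Let $w(x):=H(x)-\gamma x$. This function is concave and nonnegative, and it vanishes at $0$ and $m$. We show that $w\equiv0$ after expected time $O(T)$. From then on $p_i\le i\gamma$, by Lemma 4. The same argument for the mirror image gives $p_i\ge i\gamma-1$.

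Since $p_i=\gamma i+w(i)$ at a corner $i$, this corner is lowered with probability at least
$$\frac1{e\mu}\max\Big\{\frac im,\frac{w(i)}n\Big\}.\tag{2}$$

*Phases.* If $w\not\equiv0$, its maximum is attained at a corner and lies in $[1/m,n]$. For each $M=n2^{-k}\ge1/m$ with integer $k\ge0$, consider the phase in which $M/2<\max w\le M$. Fix a phase, and put $\rho:=(M/n)^{1/6}$ and $s_0:=0$. For $0\le j\le6$, let
$$\xi_j:=m\rho^j,\qquad \ell_j:=\frac M{28\xi_j},\qquad s_{j+1}:=s_j+\ell_j.$$

*Classes.* Let $c(s):=\max_x(w(x)-sx)$, and let $x(s)$ be the smallest maximizer. If $s<s'$, every maximizer for $s$ is at least as large as every maximizer for $s'$. The *class* of a population is the least $j\le5$ with $x(s_{j+1})\ge\xi_{j+1}$. If there is no such $j$, the class is 6.

In class $j$, we have $x(s_l)\le\xi_l$ for all $l\le j$. Hence
$$c(s_{l+1})\ge c(s_l)-\ell_l\,x(s_l)\ge c(s_l)-M/28\qquad(l\le j),$$
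and so $c(s_{j+1})\ge M/4$. Thus, for $s_j<s<s_{j+1}$, every maximizer $x$ satisfies
$$x\le\xi_j,\qquad w(x)\ge M/4,\qquad\text{and}\quad x\ge\xi_{j+1}\ \text{ if }j\le5.$$
In particular, the set of maximizers is a corner or an edge between two corners. By (2), each of these corners is lowered with probability at least $r_j/(4e\mu)$, where $r_j:=\rho^{\min\{j+1,6\}}$.

*A potential for class $j$.* Let
$$D_j:=\big\lceil\max\{12/\ell_j,\ (\xi_j^2/M)^{1/3}\}\big\rceil,$$
and let $V_j$ be the set of reduced fractions $a/q\in(\gamma+s_j,\gamma+s_{j+1})$ with $q\le D_j$. Lemma 5 and the choice of $D_j$ give
$$|V_j|\ge1,\qquad |V_j|=\Omega\big((\xi_jM)^{1/3}\big),\qquad D_jM=O\big(M+\xi_j+(\xi_jM)^{2/3}\big).\tag{3}$$
Define
$$U_j:=\sum_{a/q\in V_j}\max_x\big(qH(x)-ax\big)+\big|\{(x,h)\in\mathbb Z^2:1\le x\le\xi_j,\ \gamma x<h\le H(x)\}\big|.$$
Each summand is an integer in $[0,D_jM]$, because it equals $q\,c(a/q-\gamma)$ and is attained at a lattice point. The last term is at most $\xi_j(M+1)$. By Lemma 4, $U_j$ never increases, whatever the current class is.

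Suppose that the class is $j$. Let $C$ be the set of corners that maximize at least one summand. Lowering a corner in $C$ decreases the last term by at least one. It also decreases, by at least one, every summand of which it is the only maximizer. At most $|C|$ summands are maximized along an edge, since distinct edges have distinct left corners. Summed over $C$, the decreases are therefore at least $|C|+(|V_j|-|C|)=|V_j|$. So the expected decrease of $U_j$ is at least $r_j|V_j|/(4e\mu)$.

*Summation.* The total decrease of $U_j$ is at most its value at the start of the phase. By (3), the expected number of generations of class $j$ in the phase is therefore
$$O\Big(\frac\mu{r_j}\big(M+\xi_j+(\xi_jM)^{2/3}\big)\Big).$$
We have $r_j\ge\rho^6=M/n$ and $r_j\ge\rho^{j+1}$. This gives
$$\frac M{r_j}\le n,\qquad\frac{\xi_j}{r_j}\le\frac m\rho,\qquad\frac{(\xi_jM)^{2/3}}{r_j}\le(mn)^{2/3}\rho^{3-j/3}\le(mn)^{2/3}\rho.$$
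There are seven classes and $O(\log n)$ phases. Over the phases, $\rho$ runs through a geometric sequence in $[(mn)^{-1/6},1]$. The total expected time is thus
$$O\Big(\mu\big(n\log n+m(mn)^{1/6}+(mn)^{2/3}\big)\Big),$$
which is $O(T)$ because $m\le(mn)^{1/2}$. ∎

### 4.2 The Final Populations

If $n+1$ and $m$ are coprime, then $P^*$ is the only straight population. Otherwise some tiles still have two admissible positions. We show that these tiles come to agree on one of the two choices.

**Lemma 7.** *Started in a straight population, a local process reaches a final population in expected time $O(\mu n\log n)$, and all later populations are final.*

*Proof.* Let $g:=\gcd(n+1,m)$ and $t:=m/g$. If $t\nmid i$, then $p_i=\lfloor i\gamma\rfloor$ is fixed. For the other tiles, write $p_{jt}=jt\gamma-b_j$ with $b_j\in\{0,1\}$. We have $b_0=0$ and $b_g=1$, and the mirror map acts by $b_j\mapsto1-b_{g-j}$.

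For $0<j<g$, changing $b_j$ means moving tile $jt$ in direction $\sigma=2b_j-1$. For this tile and $k\le K$, we have $\Delta_k=\sigma$ if $t\nmid k$, and $\Delta_{lt}=2b_j-b_{j-l}-b_{j+l}$. By Lemma 3, an attempt to change $b_j$ has the following result.

- If there is a least $l\ge1$ with $b_{j-l}=b_{j+l}$, then $b_j$ takes this common value.
- If there is no such pair, then $b_j$ takes the value 1 if $j<g/2$ and the value 0 if $j>g/2$.

Let $\Lambda\le g$ be the length of a longest run of equal bits. The population is final if and only if $\Lambda=g$.

We first show that $\Lambda$ never decreases. Suppose that $\Lambda\ge2$ and that a bit $b_j$ in a longest run changes. By symmetry, this is a run of zeros. By the rule above, $j$ is one of its ends.

If $j$ is the right end, the change requires $b_{j+l}=1$ for all $1\le l\le\min\{\Lambda-1,g-j\}$. The case $g-j<\Lambda-1$ is impossible, since then there is no equal pair and $j>g/2$. If $j$ is the left end, the change requires $b_{j-l}=1$ for all $1\le l\le\min\{\Lambda-1,j\}$. Since $b_0=0$, this forces $j\ge\Lambda$. In both cases, the change creates a run of at least $\Lambda$ ones.

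Now let $\Lambda<g$. By symmetry, some longest run consists of ones. If it does not contain the index $g$, let $j$ be the index just after it, so that $\Lambda<j<g$. Otherwise let $j=g-\Lambda$, the index just before it. Let $l\le\Lambda$ be the length of the run of zeros containing $j$.

If this run of zeros does not contain the index 0, the nearest equal pair is $b_{j-l}=b_{j+l}=1$. If it does, then $j=l-1<\Lambda=g-j$, and there is no equal pair. In both cases, an attempt to change $b_j$ succeeds and increases $\Lambda$. Such an attempt has probability at least
$$\frac{jt\gamma}{e\mu n}\ge\frac{\min\{\Lambda,g-\Lambda\}}{e\mu g}.$$
The waiting times sum to $O(\mu g\log(2g))=O(\mu n\log n)$. ∎

Together, the lemmas give our main upper bound. They also show that the estimator, which makes one greedy exchange at a time, always reaches a global minimum of $N$.

**Theorem 1.** *Let $2\le\mu\le n/3$. From any initial population, RADEMO$_1$ on OneMinMax reaches a final population, and hence an optimal spread, in expected time $O(\mu n\log n+\mu^{5/3}n^{2/3})$. All later populations are final. The final populations are exactly the populations of size $\mu$ that minimize $N$.*

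*Proof.* By Lemmas 1 and 2, the population is anchored and separated after expected time $O(\mu n\log n+\mu^2)$. Lemmas 6 and 7 give the first two assertions.

The vector $N$ never increases, and it is the same for both final populations. So they minimize $N$. Conversely, start the algorithm in a minimizer, which must be separated. Every move preserves $N$ and is therefore a tie. By Lemma 3, it reflects the population and preserves $p_0$ and $p_m$. Since a final population is reached, the initial population was final. ∎

### 4.3 Standard Bit Mutation

Longer steps can raise the hull, so Lemma 6 does not apply directly to RADEMO. We show that they interrupt the peeling only a polynomial number of times in expectation. The case analysis of changing gaps follows the proof of Lemma 1 in [7].

**Theorem 2.** *Let $2\le\mu\le n/5$. From any initial population, RADEMO with standard bit mutation on OneMinMax reaches a final population in expected time polynomial in $n$. All later populations are final.*

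*Proof.* The last assertion follows from Lemma 1(a) and the description of the minimizers in Theorem 1.

Wait until the population is anchored. Since $n>5m$, there is always a gap of length at least 6. Its left end has at least $n/2$ zeros, or its right end has at least $n/2$ ones. So a three-bit flip creates an offspring at distance at least 3 from all tiles with probability $\Omega(1/\mu)$. While some gap is at most 2, this decreases $(N_0,N_1,N_2)$, which has only polynomially many values. After expected polynomial time, all gaps are at least 3, and they remain so.

Consider a later generation in which the offspring $y$ occupies a new position and a tile $z\ne y$ is removed. Let $a\le b$ be the gaps of $Q$ next to $y$, and let $a'\le b'$ be those next to $z$. The two smallest distances of $z$ are $a'$ and $b'$. Indeed, otherwise its two nearest neighbors lie on the same side, and the nearer one has a smaller distance vector than $z$. The two smallest distances of $y$ are at most $a$ and $b$. Hence $(a',b')\le(a,b)$.

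The multiset of gaps gains $a,b,a'+b'$ and loses $a',b',a+b$. There are three cases.

- If $a'<a$, then $a'$ is the smallest gap of $P$, and its multiplicity decreases. The smallest gap is at most $n/m$ and has multiplicity at most $m$. By Lemma 1(a), this case occurs at most $n$ times.
- If $a'=a$ and $b'<b$, then the sum of the squared gaps decreases. This sum is an integer in $[0,n^2]$.
- If $(a',b')=(a,b)$, then the multiset is unchanged.

So the multiset of gaps changes $O(n^3)$ times.

Call a population *rough* if two adjacent gaps differ by at least 2. By Lemma 3, a rough population admits a unit move that changes the multiset. This move has probability at least $1/(e\mu n)$.

Suppose that $P$ is not rough and that the third case occurs. If $y$ and $z$ are adjacent in $Q$, the three gaps around them have the form $u,v,u$. Then $P$ has adjacent gaps $u$ and $u+v$, so $v=1$. This generation is a move of the local process. If $y$ and $z$ are not adjacent, then $a=a'\ge3$. A gap of $P$ next to the gap $a+b$ has length at least $a+b-1\ge b+2$, and it is not shortened. So the new population is rough.

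Consequently, RADEMO agrees with its local process until the multiset changes or the population becomes rough. By Lemmas 6 and 7, one of these events occurs, or a final population is reached, within expected time $O(T)$. The expected time until the next change of the multiset, or until a final population, is therefore $O(\mu nT)$. Multiplying by $O(n^3)$ completes the proof. ∎

## 5 The Cost of an Additive Approximation

We now show that RADEMO$_1$ cannot be faster than peeling. We place a convex set of lattice points below the plot of the population and prove that the tiles can enter it only at its vertices. Convex lattice polygons have few vertices. This fact goes back to Jarník [9] and is used in the same way in [6].

**Lemma 8.** *Let $1\le\delta\le n/48$, and start RADEMO$_1$ in a separated population with $p_0\ge n/4$. With probability $1-e^{-\Omega(n)}$, the time until a $\delta$-approximation is reached is $\Omega(\mu n^{4/3}\delta^{-2/3})$.*

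*Proof.* Let $k:=\lceil n/(24\delta)\rceil-1$, so that $n/(48\delta)\le k\le n$. A tile is within distance $\delta$ of at most $3\delta$ positions. To cover $\{0,\dots,\lfloor n/8\rfloor\}$, at least $k+1$ tiles must lie at positions at most $n/8+\delta\le n/6$. If $k>m$, this is impossible, so assume $k\le m$.

For $0\le i\le k$, let $B(i)$ be the minimum of $\lfloor n/4\rfloor$ and all positions that tile $i$ has had so far. Then $B$ is non-decreasing in $i$ and satisfies $B(i)\le p_i$. Initially $B\equiv\lfloor n/4\rfloor$. A generation decreases $\sum_iB(i)$ by at most one. A $\delta$-approximation requires a total decrease of at least
$$(k+1)\big(\lfloor n/4\rfloor-n/6\big)\ge kn/20.$$

Let $\bar B$ be the least concave majorant of $B$ on $[0,k]$. Its *vertices* are $0$, $k$, and the indices at which its slope changes. We show by induction over time that $B(i)=\lfloor\bar B(i)\rfloor$ for all $i$, and that $B$ decreases only at vertices. The identity holds initially.

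A decrease of $B(i)$ requires that $p_i=B(i)$ and that tile $i$ moves down. Suppose that $i$ lies strictly between consecutive vertices $i-a$ and $i+a'$. Assume $a\le a'$, the other case being analogous. Let $L$ be the affine function with $L(i-a)=B(i-a)$ and $L(i)=p_i$.

On $[i-a,i+a']$, the function $\bar B$ is affine. It agrees with $L$ at $i-a$ and is at least $L$ at $i$. Hence $L\le\bar B$ on this interval, and
$$p_{i\pm l}\ge B(i\pm l)\ge\lfloor L(i\pm l)\rfloor\qquad(1\le l\le a).$$
Since $L(i+l)+L(i-l)=2p_i$, we obtain $\Delta_l\ge-1$ for all $l\le a$. Since $L(i\pm a)$ are integers, we also obtain $\Delta_a\ge0$. By Lemma 3, tile $i$ does not move down.

Thus $B$ decreases only at vertices. When it decreases at a vertex $i$, the majorant increases nowhere and strictly decreases at $i$. This preserves $B=\lfloor\bar B\rfloor$ and completes the induction.

We next count the vertices. The edges of $\bar B$ are distinct integer vectors $(q,a)$ with $q\ge1$ and $a\ge0$. Their first coordinates sum to $k$, and their second coordinates sum to at most $n$. Put $\theta:=(kn)^{-1/3}$. At most $2/\theta$ edges satisfy $q/k+a/n>\theta$. The number of other edges is at most $\theta k(\theta n+1)\le2/\theta$. So there are at most $5(kn)^{1/3}$ vertices.

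By Lemma 3, only the parent can move. Whatever the history, a generation therefore decreases $\sum_iB(i)$ with probability at most $5(kn)^{1/3}/\mu$. The number of decreases in $\lfloor\mu(kn)^{2/3}/200\rfloor$ generations is dominated by a binomial variable with mean at most $kn/40$. By a Chernoff bound, it reaches $kn/20$ with probability at most $e^{-kn/120}$. ∎

A random initial population becomes separated before any tile has traveled far. Hence the lemma applies to a typical run.

**Theorem 3.** *Let $2\le\mu\le n/200$ and $1\le\delta\le n/48$. With probability $1-e^{-\Omega(n)}$, RADEMO$_1$ with random initialization needs time $\Omega(\mu n^{4/3}\delta^{-2/3})$ to reach a $\delta$-approximation of OneMinMax.*

*Proof.* By Chernoff bounds, each of the following events has probability $1-e^{-\Omega(n)}$.

First, all initial tiles lie at positions at least $0.45n$.

Second, the population is separated within $\lceil\mu n/10\rceil$ generations. Indeed, this many trials in Lemma 2 yield at least $n/20$ successes in expectation, and only $8\mu\le n/25$ are needed.

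Third, $p_0$ decreases at most $m+0.15n$ times during these generations. While duplicates exist, each decrease of $p_0$ increases the number of occupied positions, which happens at most $m$ times. Afterwards, a generation decreases $p_0$ with probability at most $1/\mu$.

If all three events occur, then $p_0\ge n/4$ holds up to and including the first separated population. None of these populations is a $\delta$-approximation, and Lemma 8 applies from then on. ∎

It follows that the bound of Theorem 1 cannot be improved, even if only an optimal spread is required.

**Theorem 4.** *The expected time until RADEMO$_1$ on OneMinMax reaches an optimal spread is*
$$\Theta\big(\mu n\log n+\mu^{5/3}n^{2/3}\big)$$
*for random initialization if $2\le\mu\le n/200$, and for the worst initial population if $2\le\mu\le n/3$. The same holds for reaching a final population.*

*Proof.* Theorem 1 gives the upper bounds. For random initialization, the previous proof shows that, with high probability, the first separated population has $p_0\ge n/4$. For the worst case, start in $p_i=n-2(m-i)$, which is separated and has $p_0\ge n/3$.

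In a separated population, $p_0$ decreases by one with probability $p_0/(\mu n)$ and otherwise stays fixed. So reaching $p_0=0$ takes expected time $\Omega(\mu n\log n)$. This proves the claim for $m<48$. An optimal spread is an $(n/m)$-approximation. For $m\ge48$, Lemma 8 with $\delta=n/m$ therefore gives the bound $\Omega(\mu(mn)^{2/3})$. ∎

## 6 Discussion and Conclusions

On OneMinMax, and for the population sizes considered here, the distant neighbors in the density estimator determine the outcome up to reflection. An optimal spread only prescribes the multiset of gaps. The estimator also fixes their order, so that every tile ends within distance one of the line $i\mapsto i(n+1)/(\mu-1)$.

With one-bit mutation, this precision is expensive for large populations. Once the tiles are separated, an offspring competes only with its parent. The estimator can then no longer delete a tile in a crowded region in exchange for a new tile in an empty one. All transport happens by unit steps, and Lemma 8 limits their rate.

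Table 1 shows the effect for a constant additive error. Its last row follows from Theorems 1 and 3. For the third row, note that with $\mu=n+1$ the multiset $Q$ always contains a duplicate, so no position is ever lost. A missing position $v$ next to an occupied one is filled with probability at least $\min\{v+1,n-v+1\}/(\mu n)$, and the waiting times sum to $O(n^2\log n)$.

| Algorithm | Population size | Expected time |
|---|---|---|
| GSEMO [5, 7] | at most $n+1$ | $O(n^2\log n)$ |
| Steady-state NSGA-II [14] | $\lfloor n/200\rfloor$ | $O(n^2\log n)$ |
| RADEMO$_1$ | $n+1$ | $O(n^2\log n)$ |
| RADEMO$_1$ | $\lfloor n/200\rfloor$ | $\Theta(n^{7/3})$ |

Table 1: Expected time, from random initialization and for large $n$, to reach a $250$-approximation of OneMinMax.

Thus RADEMO$_1$ computes the entire front with $n+1$ individuals asymptotically faster than it approximates the front with $\lfloor n/200\rfloor$ individuals. Moreover, the comparison with the steady-state NSGA-II under one-bit mutation depends on the goal. For an exactly optimal spread, SPEA2 has the better worst-case behavior [1]. For an $n/(\mu-3)$-approximation, the NSGA-II is faster by a polynomial factor whenever $n^{1/2+\varepsilon}\le\mu\le n/200$ for a constant $\varepsilon>0$.

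Three questions remain open. For standard bit mutation, we have identified the final populations but proved only a crude polynomial time bound. Theorem 3 is matched by Theorem 1 when $\delta$ is a constant multiple, at least 1, of $n/(\mu-1)$ and $\mu\ge\sqrt n\log^{3/2}n$, but we do not know the exact time for much larger $\delta$. Finally, the relation between grid peeling and the affine curve-shortening flow [4] suggests that the whole trajectory of the population has a deterministic scaling limit.
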